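# Smoothed Regret for Every Kernel: Tails, Frontiers, and the Price of Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothed regret compares a contextual bandit learner with policies whose actions are blurred by a kernel. We characterize the regret bounds that can hold simultaneously for $M$ arbitrary kernels, up to $\sqrt M$ and logarithmic factors. For kernels indexed by a bandwidth $h$, the price of not knowing $h$ is governed by the kernel's tail. On the unit interval, a tail of mass $h^s$ gives the optimal rate $\sqrt{T\log|\Pi|}\,h^{-\gamma}$, where $2\gamma^2+(s-1)\gamma=s$. The exponent is $1$ for the rectangular kernel and $1/\sqrt2$ for the Cauchy kernel. No kernel that moves actions by $O(h)$ on average does better than $1/\sqrt2$. As a consequence, one algorithm has regret $\tilde O(L^{\sqrt2-1}T^{1/\sqrt2})$ for every Lipschitz constant $L>0$.

## 1 Introduction

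With continuous actions and arbitrary losses, a bandit learner cannot compete with the best policy, because the good actions may form a null set. Krishnamurthy, Langford, Slivkins and Zhang (2019) removed this obstacle by blurring the actions of the benchmark. If each action in $[0,1]$ is spread uniformly over a window of radius $h$, then regret $\sqrt{T\log|\Pi|/h}$ is attainable against any policy set $\Pi$. For unknown $h$ they obtained $\sqrt{T\log|\Pi|}/h$, and proved that this is optimal in the non-contextual case.

Their framework allows arbitrary kernels. However, their adaptive bounds, and the later ones we know, see a kernel only through its largest density. This leaves a basic question open:

> *Which smoothed regret bounds can one learner meet at the same time, and which kernel makes adaptation cheapest?*

The answer depends on more than the largest density. A benchmark that sometimes plays far from its intended action wastes part of its advantage over random play. The learner can avoid this waste and spend the savings on a search at finer bandwidths. The savings grow with the advantage, and so does the cost of searching. Balancing the two produces the irrational exponents in Table 1.

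| Benchmark | Optimal rate for all $h$, or all $L$ | Section |
|---|---|---|
| Rectangular kernel (upper bound known), Gaussian kernel | $\sqrt{TH}\,h^{-1}$ | 4 |
| Tail of mass $h^s$ | $\sqrt{TH}\,h^{-\gamma}$, with $2\gamma^2+(s-1)\gamma=s$ | 4.2 |
| Cauchy kernel; best kernel with mean displacement $O(h)$ | $\sqrt{TH}\,h^{-1/\sqrt2}$ | 4.2 |
| Tail of mass $1/\log(1/h)$ | $\sqrt{TH}\,h^{-1/2}$ | 4.1 |
| Unsmoothed, Lipschitz constant $L>0$ | $\sqrt{TH}\,(L\sqrt{T/H})^{\sqrt2-1}$ | 5 |

*Table 1. Results for actions in $[0,1]$, with $H=\log(|\Pi|T^2)$ and factors of $\log T$ omitted. In each row, the exponent is optimal among bounds of the displayed form.*

Our contributions are as follows.

1. For arbitrary kernels on a finite action space, we give a one-round criterion that is necessary and sufficient for a vector of regret bounds to be achievable (Theorem 6). It depends only doubly logarithmically on the number of actions.
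2. For kernels indexed by a bandwidth, we find the whole Pareto frontier explicitly and attain it with a single run of mirror descent (Theorem 1).
3. We identify the best kernel for a given mean displacement (Corollary 3), and derive the optimal scale-free rate for Lipschitz losses (Theorem 5).

All upper bounds hold against adaptive adversaries. The lower bounds in items 2 and 3 hold on stochastic instances, for all algorithms, and capture the dependence on $\log|\Pi|$.

The results have limits. The general criterion loses a factor $\sqrt M$ and logarithms, and its upper bound is nonconstructive. Our explicit algorithm enumerates $\Pi$. A kernel with a tail also defines a different benchmark, so nothing here contradicts the lower bound for the rectangular kernel.

**Our techniques.** The algorithm competes with *sharpened* policies, from which the tail has been removed. Each bandwidth pays a fee that subsidizes a capped amount of uniform exploration. The algorithm then pays, for each bandwidth, the smaller of two costs: exploring uniformly, or tolerating the variance. The general criterion comes from minimax duality, used once in each direction.

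**Roadmap.** Sections 3–5 treat the cube, and Section 6 treats arbitrary kernels. Sections 7–9 contain the proofs, and Section 10 verifies the examples.

## 2 Related work

Lattimore (2015) found the Pareto frontier of regret against individual arms. Locatelli and Carpentier (2018) showed that adapting to smoothness has a polynomial cost, and Hadiji (2019) computed this cost. Zhu and Nowak (2020) and Zhu and Mineiro (2022) obtained related frontiers for quantile-type benchmarks.

Marinov and Zimmert (2021), refining Corral (Agarwal et al., 2017), showed how to get regret about $B+TC/B$ against every base algorithm of complexity $C$. This gives the case of Theorem 1(a) without a tail. These frontiers are described by one exploration budget $B$. In ours, the budget is a function of the instance.

Our stochastic lower bound combines the hidden bumps of Locatelli and Carpentier with the random policies of Marinov and Zimmert. The latter prove their full stochastic frontier only for algorithms that choose a policy before seeing the context. We need no such restriction. Switching off a signal once it has been explored, as we do in Section 8.2, is also an idea from their paper.

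For a single family of randomized policies, Eldowa et al. (2024) replace the largest density by a $\chi^2$-capacity. Our general criterion is a relative of the decision-estimation coefficient in its adversarial, constrained and approximate forms (Foster et al., 2022; Foster et al., 2023; Glasgow and Rakhlin, 2023). It differs in giving each comparator its own allowance. Its sufficiency uses the minimax and information arguments of Bubeck et al. (2015) and Russo and Van Roy (2016).

Our algorithm builds on EXP4 (Auer et al., 2002), on expert-dependent learning rates (Bubeck et al., 2019), and on corrections added to the losses (Chen et al., 2021).

## 3 Regret profiles

In round $t\le T$, an adaptive adversary chooses a context $x_t$ and a measurable loss $\ell_t:\mathcal A\to[0,1]$. The learner sees $x_t$, plays $a_t$, and observes $\ell_t(a_t)$. In the *stochastic* setting the pairs $(x_t,\ell_t)$ are i.i.d., and the context distribution is known.

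A policy maps contexts to actions. A kernel $K$ maps each action $a$ to a distribution $Ka$, and so turns a policy $\pi$ into a randomized policy $K\pi$. Write $\langle p,f\rangle$ for the mean of $f$ under $p$. For a randomized policy $\xi$, put
$$
\mathrm{Loss}(\xi)=\mathbb E\sum_t\langle \xi(x_t),\ell_t\rangle,\qquad 
\mathrm{Reg}(\xi)=\mathbb E\sum_t\ell_t(a_t)-\mathrm{Loss}(\xi).
$$
The smoothed regret for $K$ is $\max_{\pi\in\Pi}\mathrm{Reg}(K\pi)$. Throughout, $|\Pi|\le N$, $H=\log(NT^2)$, and $T\ge 4H\ge4$.

**Key new definitions.** A *profile* assigns an allowance $R\ge\sqrt{TH}$ to each kernel in a family. It is *achievable* if, for every policy set of size at most $N$, some algorithm keeps every smoothed regret within its allowance against every adversary. It is *stochastically achievable* if the same holds for stochastic instances.

Until Section 6, $\mathcal A=[0,1]^d$ with the $\ell_\infty$ norm, and $\nu$ is the uniform distribution. The kernels $K_h$ are indexed by $h\in\{1/4,1/8,\dots\}$. We describe their tails by a function $\tau(h)\in[0,1]$ and a constant $C_0\ge1$. Upper bounds use the first condition below, and lower bounds use the second.

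- **(U)** The density of each $K_ha$ lies between $\tau(h)/C_0$ and $C_0h^{-d}$.
- **(L)** Each $K_ha$ has mass at least $1/2$ within distance $C_0h$ of $a$, and mass at most $C_0\tau(h)$ beyond distance $1/4$.

Constants may depend on $d$, $C_0$ and the exponents that appear in a statement.

**Example 1.** The following families satisfy both conditions.

- The rectangular kernel $\mathrm{Rect}_h$, which is uniform on the ball of radius $h$, has $\tau=0$.
- The mixture $(1-\tau(h))\mathrm{Rect}_h+\tau(h)\nu$ has any prescribed tail $\tau\le1/2$.
- The density proportional to $(h+\|a-a'\|)^{-d-s}$ has $\tau(h)=h^s$.
- For $d=1$, the Cauchy kernel conditioned on $[0,1]$ has $\tau(h)=h$.

The Gaussian kernel conditioned on the cube satisfies (U) with $\tau=0$. It satisfies (L) with $\tau(h)=h^s$ for every $s>0$.

## 4 Smoothed regret guarantees

### 4.1 The frontier

Consider the following condition on a profile, with $1/0=\infty$:
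$$
R(h)\ \ge\ \min\Bigg\{T,\ \frac{THh^{-d}}{R(h')},\ \sqrt{\frac{THh^{-d}}{\tau(h')}}\Bigg\}\qquad\text{for all }h,h'. \tag{F}
$$

**Theorem 1.**

(a) Assume (U). If $R$ satisfies (F), then $O(\sqrt{\log T})\,R$ is achievable.

(b) Assume (L) and $N>T^4$. If $R$ is stochastically achievable, then $CR$ satisfies (F) for a constant $C$. The same holds in the non-contextual problem, where the policies are all the actions, with $H$ replaced by $1$.

**Remarks.** A search at bandwidth $h$ must be affordable when the learner is compared with any other bandwidth $h'$. The allowance $R(h')$ can pay for it, which gives the second term of (F). The tail of $K_{h'}$ can also pay for it, which gives the third.

When $\tau=0$, we recover the one-parameter family $\max\{B,THh^{-d}/B\}$. When $\tau(h)=1/\log_2(1/h)$, the profile $\sqrt{THh^{-d}\log_2(1/h)}$ satisfies (F): use the third term for $h'\ge h$ and the second for $h'<h$. For this tail, adaptation costs only a logarithm.

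### 4.2 Power-law tails and the best kernel

For $s>0$, let $\gamma=\gamma(d,s)\in(d/2,d)$ be the positive root of
$$
\gamma+\frac{\gamma^2}{\gamma+s}=d,\qquad\text{that is,}\qquad \gamma=\frac{d-s+\sqrt{d^2+6ds+s^2}}4 .
$$

**Theorem 2.** Let $\tau(h)=h^s$.

(a) Under (U), the profile $O(\sqrt{TH}\,h^{-\gamma})$ is achievable.

(b) Assume (L), $N>T^4$ and $0<g<\gamma$. If $A\sqrt{TH}\,h^{-g}$ is stochastically achievable, with $A\ge1$, then $A\ge c\,(T/H)^{\delta}$ for constants $c,\delta>0$.

The exponent tends to $d$ as $s\to\infty$. So Gaussian smoothing has the same exponent as rectangular smoothing.

Krishnamurthy et al. suggest measuring bandwidth by the mean displacement $\sup_a\mathbb E_{a'\sim Ka}\|a-a'\|$. This quantity controls the bias on Lipschitz losses, so it gives a fair way to compare kernels.

**Corollary 3.** Among all kernel families with mean displacement $O(h)$, the best exponent in Theorem 2 is $\gamma(d,1)$. It is attained by $(1-h)\mathrm{Rect}_h+h\nu$, and equals $1/\sqrt2$ when $d=1$.

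*Proof.* By Markov's inequality, every such family satisfies (L) with $\tau(h)=h$. The stated family satisfies (U) with this tail, and has mean displacement at most $2h$. ∎

**The algorithm.** The input consists of finite groups $\Xi_1,\dots,\Xi_M$ of randomized policies, called *experts*. Group $i$ has densities at most $\kappa_i$ with respect to $\nu$, and an allowance $R_i\in[\sqrt{TH},T]$. Put
$$\varepsilon_i=TH\kappa_i/R_i^2 .$$
The algorithm maintains a probability vector $w_t$ over the following coordinates.

| Coordinate $e$ | Plays | Rate $\eta_e$ | Fee $\phi_e$ | Cap | Initial weight |
|---|---|---|---|---|---|
| Expert $\xi\in\Xi_i$ | $\xi$ | $H/R_i$ | $2R_i/T$ | none | $e^{-H}$ |
| Explorer $i\le M$ | $\nu$ | $\sqrt{H/T}$ | $-2R_i/T$ | $\varepsilon_i$ | $\varepsilon_i/2$ |
| Anchor | $\nu$ | $\sqrt{H/T}$ | $0$ | none | the remainder |

Let $\xi_e(\cdot\mid x)$ be the density played by $e$. Let $\mathcal W$ be the set of probability vectors that respect the caps, and define
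$$D(u,w)=\sum_e\eta_e^{-1}\big(u_e\log(u_e/w_e)-u_e+w_e\big).$$

**Algorithm 1 (SubsidizedEXP4).** In each round $t$:

1. Draw $a_t$ from the density $p_t=\sum_e w_{t,e}\,\xi_e(\cdot\mid x_t)$.
2. Set $\hat\ell_{t,e}=\xi_e(a_t\mid x_t)\ell_t(a_t)/p_t(a_t)$ and $z_{t,e}=\hat\ell_{t,e}+\phi_e$.
3. Set $\tilde w_{t+1,e}=w_{t,e}\exp(-\eta_ez_{t,e})$ and $w_{t+1}=\arg\min_{w\in\mathcal W}D(w,\tilde w_{t+1})$.

The projection requires only a search for one Lagrange multiplier. The guarantee depends on the comparator's *advantage* over random play, $G(\xi)=\mathrm{Loss}(\nu)-\mathrm{Loss}(\xi)$.

**Theorem 4.** Suppose that there are at most $e^H/T$ experts and that $\sum_i\varepsilon_i\le1$. Then, for every $j$ and every $\xi\in\Xi_j$,
$$
\mathrm{Reg}(\xi)\le 15R_j+\sum_{i}\varepsilon_i\min\{G(\xi),\,2R_i\}.
$$

## 5 Lipschitz regret guarantees

Suppose that the conditional mean of $\ell_t$, given the past and $x_t$, is $L$-Lipschitz. We now measure regret against the unsmoothed policies. Call a bound *scale-free* if it has the form $\sqrt{TH}\,(L\sqrt{T/H})^{g}$. The quantity in parentheses is a signal-to-noise ratio. When $L$ is known, the optimal exponent is $g=d/(d+2)$.

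**Theorem 5.** Let $\omega$ be the positive root of $\omega^2+(d+1)\omega=d$.

(a) One algorithm guarantees, for every $L>0$,
$$\max_{\pi\in\Pi}\mathrm{Reg}(\pi)=O\Big(\sqrt{TH}\,\big(L\sqrt{T/H}\big)^{\omega}\Big).$$

(b) Let $N>T^4$, $0<g<\omega$ and $A\ge1$. Suppose that for every policy set of size at most $N$, some algorithm guarantees $A\sqrt{TH}(L\sqrt{T/H})^g$ for all $L$ on stochastic instances. Then $A\ge c\,(T/H)^\delta$ for constants $c,\delta>0$.

**Remarks.** For $d=1$ the rate is $\tilde O(L^{\sqrt2-1}T^{1/\sqrt2})$. On the range $L\ge1$, this is one point of the frontier of Krishnamurthy et al. Their bound does not decrease for $L<1$, and the new part of (a) is that the same power law holds for all $L$.

The scale-free bound in Hadiji (2019) is $\tilde O(L^{1/2}T^{3/4})$, which is larger than ours for every $L\gg T^{-1/2}$. His algorithm also adapts to the Hölder exponent, which we do not consider.

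## 6 Our results in a general setup

Let $\mathcal A$ be any finite set, and let $K_1,\dots,K_M$ be arbitrary kernels, with $M\le T$. We assume no metric and no base measure. For distributions $\xi$ and $p$ on $\mathcal A$, define
$$
\mathrm{width}(\xi,p)=\max\big\{\langle\xi,f\rangle:\ f\in[0,1]^{\mathcal A},\ \langle p,f^2\rangle\le H/T\big\}.
$$
This measures the largest improvement in $\xi$ that can escape notice when one samples from $p$. A *gap function* is a vector $c\in[0,1]^{\mathcal A}$ with $\min c=0$.

**Definition.** A profile $R$ is *certifiable* if, for every gap function $c$, there is a distribution $p$ such that
$$
\max\big\{\langle p,c\rangle,\ \mathrm{width}(K_ia,p)\big\}\ \le\ \frac{R_i}T+\langle K_ia,c\rangle\qquad\text{for all } i\le M,\ a\in\mathcal A .
$$

The right side is the comparator's allowance plus its own suboptimality. It must cover both the cost of sampling from $p$ and the uncertainty that remains.

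**Theorem 6.** Let $Q=\lceil T\log(2|\mathcal A|)\rceil+1$.

(a) If $R$ is certifiable, then $O(\log T)\,R$ is achievable.

(b) If $N\ge Q$ and $R$ is achievable, then $O(\sqrt M\log Q)\,R$ is certifiable.

The constants here are absolute. Even for $M=1$, the theorem can improve exponentially on the known bounds.

**Example 2 (Shannon capacity).** Let $\mathcal A=\Sigma^d$ for a fixed finite alphabet $\Sigma$. Let $K$ pass each coordinate independently through a fixed channel of capacity $\mathsf C$ nats. Take $T=\lceil e^{\rho d}\rceil$ and $Q\le N\le e^{\mathrm{poly}(d)}$, and let $d\to\infty$.

- If $\rho>\mathsf C$, regret $Te^{-\Omega(d)}$ is achievable.
- If $0<\rho<\mathsf C$, the minimax regret is at least $T/\mathrm{poly}(d)$.

Thus the horizon needed for learning is about $e^{\mathsf Cd}$, the same threshold as in channel resolvability (Han and Verdú, 1993). For bit flips with probability $1/4$, this is about $1.14^d$. The largest density is $1.5^d$, and the $\chi^2$-capacity is at least $1.25^d-1$.

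## 7 Analysis: the algorithm

### 7.1 Proof of Theorem 4

All iterates are strictly positive. For $w^*\in\mathcal W$, direct expansion gives
$$\langle w_t-w^*,z_t\rangle=D(w^*,w_t)-D(w^*,\tilde w_{t+1})+D(w_t,\tilde w_{t+1}).$$
The Pythagorean inequality for Bregman projections gives $D(w^*,\tilde w_{t+1})\ge D(w^*,w_{t+1})$.

Every rate is at most $\sqrt{H/T}\le1/2$, and every fee is at least $-2$. So $\eta_ez_{t,e}\ge-1$. Using $e^{-y}-1+y\le y^2$ for $y\ge-1$, we obtain
$$
\sum_t\langle w_t-w^*,\hat\ell_t+\phi\rangle\le D(w^*,w_1)+\sum_{t}\sum_e2\eta_ew_{t,e}\big(\hat\ell_{t,e}^2+\phi_e^2\big). \tag{1}
$$

Fix a round, and take the expectation over $a_t$. The squared fees contribute at most $8\sqrt{H/T}$. The density $p_t$ is at least the total weight of the anchor and the explorers, so their squared estimates contribute at most $2\sqrt{H/T}$.

For group $i$, let $W_i$ be its total weight, $q_i$ the weighted sum of its densities, and $u_i$ the weight of its explorer. Then $p_t\ge q_i+u_i$ and $\int q_i\,d\nu=W_i$. The squared estimates of this group contribute at most
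$$
\frac{2H\kappa_i}{R_i}\int\frac{q_i}{q_i+u_i}\,d\nu
\ \le\ \frac{2R_i}T\cdot\frac{\varepsilon_iW_i}{W_i+u_i}
\ \le\ \frac{2R_i}T(\varepsilon_i-u_i+W_i).
$$
The first step is Jensen's inequality. For the second, write $\varepsilon_i=(\varepsilon_i-u_i)+u_i$ and use the cap $u_i\le\varepsilon_i$.

Summed over $i$, the right side equals $\langle w_t,\phi\rangle+\frac2T\sum_i\varepsilon_iR_i$. The term $\langle w_t,\phi\rangle$ cancels against the left side of (1). The estimates are unbiased, and $\langle w_t,\hat\ell_t\rangle=\ell_t(a_t)$. Hence
$$
\mathbb E\sum_t\ell_t(a_t)\le\sum_ew_e^*\mathrm{Loss}(\xi_e)+T\langle w^*,\phi\rangle+2\sum_i\varepsilon_iR_i+D(w^*,w_1)+10\sqrt{TH}.
$$

Let $I=\{i:G(\xi)\le2R_i\}$. Let $w^*$ put weight $\varepsilon_i$ on explorer $i$ for each $i\in I$, and the rest on $\xi$. Then
$$
\sum_ew_e^*\mathrm{Loss}(\xi_e)=\mathrm{Loss}(\xi)+\sum_{i\in I}\varepsilon_iG(\xi),\qquad
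T\langle w^*,\phi\rangle\le2R_j-2\sum_{i\in I}\varepsilon_iR_i .
$$

In $D(w^*,w_1)$, the terms $w_{1,e}/\eta_e$ sum to at most $\sqrt{T/H}+1\le2\sqrt{TH}$. The remaining terms are at most $R_j$ for $\xi$, and at most $0$ for each explorer. Since $\sqrt{TH}\le R_j$, the theorem follows. ∎

### 7.2 Sharpening

Assume (U), and consider at most $\log_2T$ bandwidths $h_i$. Put
$$
\tau_i=\frac{\tau(h_i)}{2C_0},\qquad K_i'a=\frac{K_{h_i}a-\tau_i\nu}{1-\tau_i},\qquad \kappa_i=2C_0h_i^{-d}.
$$
Then $K_i'$ is a kernel with density at most $\kappa_i$. Run Algorithm 1 with $\Xi_i=\{K_i'\pi:\pi\in\Pi\}\cup\{\nu\}$. There are at most $NT=e^H/T$ experts.

**Lemma 7.** Suppose that $\sum_i\varepsilon_i\le1$ and that
$$
\sum_i\varepsilon_i\min\{G,2R_i\}\le R_j+\tau_jG\qquad\text{for all } j\text{ and all }G\ge0. \tag{2}
$$
Then $\mathrm{Reg}(K_{h_j}\pi)\le16R_j$ for all $j$ and $\pi$.

*Proof.* Let $G=G(K'_j\pi)$, so that $\mathrm{Reg}(K_{h_j}\pi)=\mathrm{Reg}(K_j'\pi)-\tau_jG$. If $G\ge0$, combine Theorem 4 with (2). If $G<0$, then $\mathrm{Loss}(K_{h_j}\pi)\ge\mathrm{Loss}(\nu)$. In this case apply Theorem 4 to $\nu\in\Xi_j$, whose advantage is zero. ∎

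### 7.3 Proofs of the upper bounds

*Proof of Theorem 1(a).* Let $\Lambda=2C_0\sqrt{\log_2T}$. Keep the bandwidths with $R_i:=\Lambda R(h_i)\le T$, since the claim is trivial for the others.

Put $e_i=THh_i^{-d}/R(h_i)^2$. By (F), for each pair $i,j$,
$$e_iR(h_i)\le R(h_j)\qquad\text{or}\qquad e_i\le\tau(h_j).$$
Taking $j=i$ gives $e_i\le1$. Hence $h_i^{-d}\le T$, and at most $\log_2T$ bandwidths are kept.

Now $\varepsilon_i=e_i/(2C_0\log_2T)$, so $\sum_i\varepsilon_i\le1$. In the first case above, $2\varepsilon_iR_i\le R_j/\log_2T$. In the second, $\varepsilon_iG\le\tau_jG/\log_2T$. Summing over $i$ gives (2). ∎

*Proof of Theorem 2(a).* Put $\omega=\gamma/(\gamma+s)\in(0,1)$, so that $\gamma(1+\omega)=d$. Let $v_i=h_i^{-\gamma}$ and $R_i=\Lambda\sqrt{TH}\,v_i$, for a large constant $\Lambda$. Keep the bandwidths with $R_i\le T$. Since $\gamma>1/2$, there are at most $\log_2T$ of them.

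We have $\varepsilon_i=2C_0\Lambda^{-2}v_i^{\omega-1}$, and these sum to at most $1$ for large $\Lambda$. Write $G=2\Lambda\sqrt{TH}\,u$. Summing two geometric series,
$$
\sum_i\varepsilon_i\min\{G,2R_i\}=\frac{4C_0\sqrt{TH}}{\Lambda}\sum_i\min\{uv_i^{\omega-1},v_i^\omega\}\le\frac{C\sqrt{TH}}\Lambda\,u^\omega .
$$
Since $\gamma(1-\omega)=s\omega$, the weighted AM–GM inequality gives
$$u^\omega=v_j^{1-\omega}(h_j^su)^\omega\le v_j+h_j^su .$$
The sum is therefore at most $C\Lambda^{-2}(R_j+h_j^sG)$. This gives (2) for large $\Lambda$. ∎

*Proof of Theorem 5(a).* Use the kernels of Corollary 3, with $\gamma=\gamma(d,1)$. For every $h$, the unsmoothed regret is at most
$$2LTh+O(\sqrt{TH}\,h^{-\gamma}).$$
Let $u=L\sqrt{T/H}$. If $u\ge1$, choose $h$ within a factor $4$ of $u^{-1/(1+\gamma)}$. This gives $O(\sqrt{TH}\,u^\omega)$ with $\omega=\gamma/(1+\gamma)$. The identity $\gamma(1+\omega)=d$ becomes $\omega^2+(d+1)\omega=d$.

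If $u<1$, every algorithm has regret at most $LT=\sqrt{TH}\,u\le\sqrt{TH}\,u^\omega$. ∎

## 8 Analysis: arbitrary kernels

### 8.1 Certifiable profiles are achievable

We first combine certificates at all scales into one distribution. Let $J=\lceil\log_2T\rceil$.

**Lemma 8.** Let $R$ be certifiable. For every gap function $c$ there is a distribution $p$ such that, for all $\xi=K_ia$ and all $f\in[0,1]^{\mathcal A}$,
$$
\langle p,c\rangle-\langle\xi,c\rangle+\langle\xi,f\rangle\le\frac{J+10}4\cdot\frac{R_i}T+\frac{16R_i}H\langle p,f^2\rangle .
$$

*Proof.* For $\theta\in\{1,1/2,\dots,2^{-J}\}$, let $p_\theta$ be a certificate for $\theta c$. Let $p$ give weight $\theta/4$ to each $p_\theta$, and the rest to a zero of $c$. Write $r=R_i/T$ and $\Gamma=\langle\xi,c\rangle$. Then
$$\langle p,c\rangle\le\tfrac14\sum_\theta(r+\theta\Gamma)\le(J+1)r/4+\Gamma/2 .$$

Take the largest $\theta$ with $\theta\Gamma\le r$. It exists because $r\ge1/T$. By maximality, $r/\theta\le r+2\Gamma$.

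We have $\mathrm{width}(\xi,p_\theta)\le2r$ and $p_\theta\le4p/\theta$. Scaling $f$ down until it meets the constraint in the definition of the width gives
$$
\langle\xi,f\rangle\le2r+4r\sqrt{\frac{T\langle p,f^2\rangle}{\theta H}}\le2r+\frac r{4\theta}+\frac{16R_i}H\langle p,f^2\rangle .
$$
Adding the two bounds proves the lemma. ∎

*Proof of Theorem 6(a).* Ignore the kernels with $R_i>T$. We may identify a context with the list of actions that the policies recommend. We may also assume binary losses, since the learner can round its observations randomly.

Consider the finite zero-sum game in which nature picks a deterministic adaptive adversary and a comparator $\alpha=(i,\pi)$. Nature receives $\mathrm{Reg}(K_i\pi)-\Lambda R_i$. By the minimax theorem, it suffices to make the expected payoff nonpositive for each prior $P$ over nature's choices.

Let $\mathcal F_t$ consist of the observed past and $x_t$. Put
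$$\bar\ell_t=\mathbb E[\ell_t\mid\mathcal F_t],\qquad f_t^\alpha=\big(\bar\ell_t-\mathbb E[\ell_t\mid\mathcal F_t,\alpha]\big)_+ .$$
Play the distribution $p_t$ of Lemma 8 for $c=\bar\ell_t-\min\bar\ell_t$. The conditional expected regret in round $t$ is at most the posterior mean of the left side of that lemma, with $\xi=K_i\pi(x_t)$ and $f=f_t^\alpha$.

Compare the law of $(a_t,\ell_t(a_t))$ given $(\mathcal F_t,\alpha)$ with its law given $\mathcal F_t$. By Pinsker's inequality, their KL divergence is at least $2\langle p_t,(f^\alpha_t)^2\rangle$. The law of the whole transcript given $\alpha$ has density at most $1/P(\alpha)$ with respect to its unconditional law. The chain rule therefore gives
$$
\mathbb E\Big[\sum_t2\langle p_t,(f_t^\alpha)^2\rangle\,\Big|\,\alpha\Big]\le\log\frac1{P(\alpha)}\le H+\frac{e^{-H}}{P(\alpha)} .
$$

There are at most $MN$ comparators, each with $R_i\le T$, and $MNTe^{-H}\le1$. So the Bayesian regret is at most $\big(\frac{J+10}4+8\big)\mathbb E R_i+8$. Taking $\Lambda=\frac{J+10}4+16$ completes the proof. ∎

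### 8.2 Achievable profiles are certifiable

Let $n=\lfloor\log N/\log Q\rfloor$ and $m=\lfloor T/n\rfloor$. Then $1\le n\le H$, $nm\ge T/2$, and $H/n\le4\log Q$. Put $M'=3M(\log_2T+1)$ and $\Lambda=200\sqrt{M'}$.

For a gap function $c$, define
$$v(i,a)=2R_i/T+\langle K_ia,c\rangle,\qquad b=\min_{i,a}v(i,a).$$
Note that $R_i\le nm\,v(i,a)$ and $b\ge m^{-1/2}$. Call $(i,a,f)$ a *needle* if $f\in[0,1]^{\mathcal A}$ and $\langle K_ia,f\rangle\ge\Lambda v(i,a)$.

**Lemma 9.** If $R$ is achievable, there is a distribution $p$ with $\langle p,c\rangle\le36b$ such that $\langle p,f^2\rangle>1/m$ for every needle.

*Proof.* Suppose not.

*A random needle.* The needles form a compact set. By the minimax theorem, some distribution over needles satisfies $\mathbb E\langle p,f^2\rangle\le1/m$ for every $p$ with $\langle p,c\rangle\le36b$. Taking $p$ to be a mixture of an action $y$ and a zero of $c$ gives
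$$
\mathbb Ef(y)^2\le\frac1m\Big(1+\frac{c(y)}{36b}\Big)\qquad\text{for all }y\in\mathcal A. \tag{3}
$$

For each $i$, the values $v(i,a)$ lie in at most $\log_2T+1$ dyadic ranges. Condition on the most likely pair of index and range. This multiplies the right side of (3) by at most $M'/3$.

Next, replace the distribution by the empirical distribution of $Q-1$ samples. By Chernoff's bound, the average at $y$ exceeds three times the new right side with probability at most $e^{-(Q-1)/T}\le1/(2|\mathcal A|)$. So some sample works for all $y$. Finally, divide each $f$ by $\sqrt{M'}$.

We now have one index $i$ and a list of $Q-1$ pairs $(a,f)$ whose uniform distribution satisfies (3). Let $v$ be the smallest $v(i,a)$ in the list. Every listed pair satisfies
$$\langle K_ia,c\rangle\le2v,\qquad\langle K_ia,f\rangle\ge200v .$$

*The adversary.* Let $(j,a^\circ)$ attain $b$. Let $\Pi$ consist of all maps from $\{1,\dots,n\}$ to the listed actions and $a^\circ$. Then $|\Pi|\le Q^n\le N$.

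Show context $k$ throughout the $k$th block of $m$ rounds, and give zero loss in any leftover rounds. For each block, draw a pair $(a^k,f^k)$ from the list, independently and in advance. Use Bernoulli losses with mean
$$\tfrac12+\tfrac14c-\tfrac1{24}f^k .$$
Once $\sum f^k(a_t)^2$ over the block exceeds $8$, drop the last term for the rest of the block.

Call a block *costly* if $\sum c(a_t)>36bm$, and *unnoticed* if $\sum f^k(a_t)^2\le8$. We claim that each block is costly or unnoticed with probability at least $1/2$.

Condition on the past, and compare with the experiment in which $f^k$ is drawn but never used. In that experiment, the actions are independent of $f^k$. By (3) and Markov's inequality, the block is then neither costly nor unnoticed with probability at most $1/4$.

The KL divergence of the true experiment from this one is at most $\frac{16}3\cdot\frac9{24^2}=\frac1{12}$. So their total variation distance is below $1/4$, which proves the claim.

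*The regret.* Subtract $1/2$ from every loss in the blocks. By Cauchy–Schwarz, the learner gains at most $\sqrt{9m}/24\le mb/8$ from the needle in each block.

If the expected number of costly blocks is at least $n/4$, the regret against the constant policy $a^\circ$, smoothed by $K_j$, is at least
$$nmb\,\big(\tfrac94-\tfrac18-\tfrac14\big)>R_j .$$
Otherwise the expected number of unnoticed blocks is at least $n/4$. The regret against the policy $k\mapsto a^k$, smoothed by $K_i$, is then at least
$$nmv\,\big(\tfrac{200}{96}-\tfrac12-\tfrac18\big)>R_i .$$

Both bounds are averages over the draw. Fixing the best draw gives one adversary and one fixed policy that contradict achievability. ∎

*Proof of Theorem 6(b).* Let $1/\theta=6\Lambda\sqrt{H/n}$, and apply Lemma 9 to $\theta c$ to obtain $p$. Let $p'$ give weight $1/36$ to $p$, and the rest to a zero of $c$. For all $i$ and $a$,
$$\langle p',c\rangle\le\frac{2R_i}{\theta T}+\langle K_ia,c\rangle .$$

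Suppose that $f\in[0,1]^{\mathcal A}$ and $\langle p',f^2\rangle\le H/T$. Then $f'=f/(6\sqrt{H/n})$ satisfies $\langle p,f'^2\rangle\le1/m$, so $(i,a,f')$ is not a needle. This gives the same upper bound on $\langle K_ia,f\rangle$.

Thus $2R/\theta$ is certifiable, and $2/\theta=O(\sqrt M\log Q)$. ∎

## 9 Lower bounds for stochastic instances

### 9.1 The construction

Fix $\Delta\in(0,1/32]$ and a radius $w$ with $k:=\lfloor1/(4w)\rfloor^d\ge32$. Write $a^{(1)}$ for the first coordinate of $a$. The region $\mathcal S=\{a:a^{(1)}\ge1/2\}$ contains $k$ disjoint open balls $E_j$ of radius $w$, with centers $y_j$. Let $\mathrm{clip}$ denote projection onto $[0,1]$, and define
$$
\lambda^\circ(a)=\tfrac12+\Delta\,\mathrm{clip}(4a^{(1)}-1),\qquad f_j(a)=8\Delta\,\mathrm{clip}\big(2-2\|a-y_j\|/w\big).
$$

A context is a vector $x\in\{1,\dots,k\}^{N'}$, and losses are Bernoulli. Environment $i\le N'$ has mean loss $\lambda^\circ-f_{x_i}$. The null environment has mean loss $\lambda_0=\lambda^\circ-\frac1k\sum_jf_j$. We use two versions.

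- In the *contextual* version, $N'\ge T^4$, the contexts are uniform, and $H'=\log N'$.
- In the *non-contextual* version, $N'=k$, the only context is $(1,\dots,k)$, and $H'=1$.

The policies are $\pi_i(x)=y_{x_i}$ and the constant policy at the origin.

**Lemma 10.** Let $T$ exceed an absolute constant. Suppose that an algorithm's expected loss under the null is at most $T/2+2^{-22}kH'/\Delta$. Then its expected loss in some environment $i$ is at least $T/2-\Delta T$.

*Proof.* Write $\mathbb P_0$ and $\mathbb P_i$ for the laws of the transcript. Call round $t$ an *$i$-hit* if $a_t\in E_{x_{t,i}}$. In environment $i$, the mean loss is at least $1/2-7\Delta$ on $i$-hits, and at least $1/2$ otherwise. So it suffices to show that the expected number of $i$-hits under $\mathbb P_i$, averaged over $i$, is at most $T/8$.

Let $n_{\mathcal S}$ count the plays in $\mathcal S$. We have $\lambda_0\ge1/2$ everywhere and $\lambda_0\ge1/2+\Delta/2$ on $\mathcal S$. Hence $\mathbb E_0n_{\mathcal S}\le2^{-21}kH'/\Delta^2$.

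Relative to the null, environment $i$ shifts the mean in round $t$ by
$$g_{t,i}=\sum_jf_j(a_t)\big(1/k-\mathbf 1\{x_{t,i}=j\}\big).$$
All means lie in $[1/4,3/4]$. So the KL divergence of one round, in either direction, is at most
$$
6g_{t,i}^2\le384\Delta^2\big(\mathbf 1\{i\text{-hit}\}+k^{-2}\mathbf 1\{a_t\in\mathcal S\}\big). \tag{4}
$$

*Non-contextual version.* By (4), the average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)$ is at most $768\Delta^2\,\mathbb E_0n_{\mathcal S}/k<2^{-11}$. By Pinsker's inequality, the average number of hits is at most $T/k+T/64\le T/8$.

*Contextual version.* Put $n'=2^{-16}kH'/\Delta^2$, so that $\mathbb P_0(n_{\mathcal S}>n')\le1/32$. Let $\iota_t$ indicate that round $t$ is one of the first $\lfloor n'\rfloor$ plays in $\mathcal S$. Let
$$\zeta_t=\frac{\ell_t(a_t)-\lambda_0(a_t)}{\lambda_0(a_t)(1-\lambda_0(a_t))}.$$
Under the null, $\zeta_t$ has conditional mean zero and conditional variance at most $6$.

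Define truncated likelihood ratios by $Z_{0,i}=1$ and
$$
Z_{t,i}=Z_{t-1,i}\,(1+\chi_{t,i}\iota_tg_{t,i}\zeta_t),\qquad\chi_{t,i}=\mathbf 1\Big\{\max_{t'<t}Z_{t',i}\le\sqrt{N'}\Big\}.
$$
Let $\mathbb Q_i$ have density $Z_{T,i}$ with respect to $\mathbb P_0$. It agrees with $\mathbb P_i$ on the event $\{n_{\mathcal S}\le n',\ \chi_{T,i}=1\}$. Write $\bar Z_t$ and $\bar{\mathbb Q}$ for the averages over $i$.

To control the learner's freedom to act after seeing the context, set
$$V_{t,j}=\frac1{N'}\sum_i\chi_{t,i}Z_{t-1,i}\big(\mathbf 1\{x_{t,i}=j\}-1/k\big).$$
The coordinates of $x_t$ are independent of one another and of the past. Since $\mathbb E_0Z_{t-1,i}=1$,
$$
\mathbb E_0\sum_jV_{t,j}^2\le\frac1{N'^2}\sum_i\mathbb E_0[\chi_{t,i}Z_{t-1,i}^2]\le N'^{-1/2}\le T^{-2}. \tag{5}
$$
We use (5) in three steps.

First, the martingale $\bar Z_t$ has increments $-\iota_t\zeta_t\sum_jf_j(a_t)V_{t,j}$. At most one $f_j(a_t)$ is nonzero, and it is at most $1/4$. So $\mathbb E_0(\bar Z_T-1)^2\le1/T$, and
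$$\bar{\mathbb Q}(n_{\mathcal S}>n')\le1/32+T^{-1/2}.$$

Second, let $S_i$ count the $i$-hits with $\chi_{t,i}\iota_t=1$. Changing measure,
$$
\frac1{N'}\sum_i\mathbb E_{\mathbb Q_i}S_i\le\sum_t\mathbb E_0\Big[\frac{\iota_t\bar Z_{t-1}}k+\max_j|V_{t,j}|\Big]\le\frac{\min\{n',T\}}k+1 .
$$

Third, by (4) and the last display, the average of $\mathrm{KL}(\mathbb Q_i\|\mathbb P_0)$ is at most $384\Delta^2(2n'/k+1)$. Ville's inequality gives $\mathbb P_0(\chi_{T,i}=0)\le N'^{-1/2}$. For any event $E$, data processing gives $\mathbb Q(E)\log(1/\mathbb P(E))\le\mathrm{KL}(\mathbb Q\|\mathbb P)+\log2$. Therefore
$$\frac1{N'}\sum_i\mathbb Q_i(\chi_{T,i}=0)\le\frac1{32}+\frac3{H'} .$$

On the event where $\mathbb P_i$ and $\mathbb Q_i$ agree, the number of $i$-hits equals $S_i$. Elsewhere it is at most $T$. The average number of hits is therefore at most
$$\frac T{32}+1+T\Big(\frac2{32}+T^{-1/2}+\frac3{H'}\Big).$$
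Since $H'\ge4\log T$, this is at most $T/8$ for large $T$. ∎

### 9.2 Proofs of the lower bounds

For bounded $T$, the claims hold after adjusting constants. In the contextual version we take $N'=N-1$, so that $H'\ge H/2$.

*Proof of Theorem 1(b).* Fix $h$ and $h'$. Set $\Delta=R(h)/T$ and $w=2C_0h$. If $\Delta>1/32$, then $CR$ meets the first term of (F). If $k<32$, then $h^{-d}=O(1)$, and $CR$ meets the second term because $R(h)R(h')\ge TH$.

Otherwise, use the construction. By (L), the smoothed policy $K_h\pi_i$ has mean loss at most $1/2+\Delta-4\Delta$ in environment $i$. The conclusion of Lemma 10 would give regret at least $2\Delta T>R(h)$. So the hypothesis of the lemma fails.

Under the null, the origin smoothed by $K_{h'}$ has mean loss at most $1/2+C_0\tau(h')\Delta$. Hence
$$
R(h')+C_0\tau(h')R(h)>2^{-22}\,\frac{kH'T}{R(h)} .
$$
Here $k\ge(16C_0h)^{-d}$. One of the two terms on the left is at least half of the right side, which gives (F) for $CR$. ∎

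*Proof of Theorem 2(b).* By Theorem 1(b), the profile $R'(h)=CA\sqrt{TH}\,h^{-g}$ satisfies (F). If $R'(1/4)\ge T$, we are done.

Otherwise let $h$ be the smallest bandwidth with $R'(h)<T$, so that $h^{-g}=\Omega(\sqrt{T/H}/A)$. Choose $h'$ within a factor $4$ of $h^{g/(g+s)}$. Each of the last two terms in (F) gives
$$A^2=\Omega(h^{-\epsilon}),\qquad\epsilon=d-g-\frac{g^2}{g+s}>0 .$$
Thus $A^{2+\epsilon/g}=\Omega\big((T/H)^{\epsilon/(2g)}\big)$. ∎

*Proof of Theorem 5(b).* Write $R(L)$ for the assumed bound, and put $u=\sqrt{T/H}$. Choose $L$ with $R(L)=T/32$, that is, $L=u^{-1}(u/(32A))^{1/g}$. If $L<128$, then $A=\Omega(u^{1-g})$ and we are done.

Otherwise take $\Delta=1/32$ and $w=1/L$, so that $k\ge\max\{32,(L/8)^d\}$. Each environment $i$ is $L$-Lipschitz. The null has Lipschitz constant at most $4\Delta+16\Delta/(wk)\le5$.

In environment $i$, the policy $\pi_i$ has mean loss $1/2-7\Delta$. The conclusion of Lemma 10 would give regret at least $6\Delta T>R(L)$, so its hypothesis fails. The origin has mean loss $1/2$ under the null, and therefore $R(5)=\Omega(HL^d)$. Substituting for $L$,
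$$A^{1+d/g}=\Omega\big(u^{\,d/g-d-1-g}\big).$$
The exponent is positive because $g<\omega$. ∎

## 10 Calculations for the examples

**Calculation for Example 1.** A ball of radius $h$ centered in the cube meets the cube in volume at least $h^d$. This verifies the first two families.

For the third family, the integral of $(h+\|a-a'\|)^{-d-s}$ over the cube is at least $2^{-d-s}h^{-s}$. Its integral over $\|a-a'\|\ge r$ is at most $d2^d(h+r)^{-s}/s$. So the normalizer is $\Theta(h^{-s})$, the density lies between $\Omega(h^s)$ and $O(h^{-d})$, and the mass beyond distance $r$ is $O((h/r)^s)$.

The Cauchy density is within constant factors of the case $d=s=1$. The Gaussian kernel has density $O(h^{-d})$, and its mass beyond distance $r$ is $O((h/r)^s)$ for every $s$.

**Calculation for Example 2.** Let $P$ be a capacity-achieving input distribution, and let $q$ be the $d$-fold product of its output distribution. We use the standard fact that each row of the channel has KL divergence at most $\mathsf C$ from that output distribution.

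Suppose that $\rho=\mathsf C+4\delta$ with $\delta>0$. Let $p$ give weight $e^{-\delta d}$ to $q$, and the rest to a zero of $c$. Then $\langle p,c\rangle\le e^{-\delta d}$.

By Hoeffding's inequality, the set where $Ka>e^{(\mathsf C+\delta)d}q$ has mass $e^{-\Omega(d)}$ under $Ka$. By Cauchy–Schwarz, its complement contributes at most $\sqrt He^{-\delta d}$ to the width. Now apply Theorem 6(a).

Suppose instead that $\rho=\mathsf C-2\delta$ with $\delta>0$. Draw $a\sim P^{\otimes d}$, and let $f_a$ indicate the set where $Ka>e^{(\mathsf C-\delta)d}q$. Markov's inequality gives $\mathbb Ef_a(y)\le e^{-(\mathsf C-\delta)d}$ for each $y$. The law of large numbers gives $\mathbb E\langle Ka,f_a\rangle\to1$.

So for large $d$ and every $p$, some $a$ has $\langle p,f_a^2\rangle\le H/T$ and $\langle Ka,f_a\rangle\ge1/2$. Taking $c=0$ shows that a certifiable allowance is at least $T/2$. Now apply Theorem 6(b).

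## 11 Conclusions

The price of adaptivity in smoothed regret depends on the choice of kernel. On the cube it is determined by the tail, and every exponent between $d/2$ and $d$ occurs. For arbitrary kernels it is determined by a one-round criterion.

Two questions remain. Can the factor $\sqrt M$ in Theorem 6 be removed? Can the frontier of Theorem 1 be attained with an optimization oracle for $\Pi$ in place of enumeration?

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM Journal on Computing, 2002.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. COLT, 2015.
- S. Bubeck, N. Devanur, Z. Huang, R. Niazadeh. Multi-scale online learning: theory and applications to online auctions and pricing. JMLR, 2019.
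- L. Chen, H. Luo, C.-Y. Wei. Impossible tuning made possible: a new expert algorithm and its applications. COLT, 2021.
- K. Eldowa, N. Cesa-Bianchi, A. M. Metelli, M. Restelli. Information capacity regret bounds for bandits with mediator feedback. arXiv:2402.10282, 2024.
- D. Foster, N. Golowich, Y. Han. Tight guarantees for interactive decision making with the decision-estimation coefficient. COLT, 2023.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. NeurIPS, 2022.
- M. Glasgow, A. Rakhlin. Tight bounds for $\gamma$-regret via the decision-estimation coefficient. arXiv preprint, 2023.
- H. Hadiji. Polynomial cost of adaptation for $\mathcal X$-armed bandits. NeurIPS, 2019.
- T. S. Han, S. Verdú. Approximation theory of output statistics. IEEE Transactions on Information Theory, 1993.
- A. Krishnamurthy, J. Langford, A. Slivkins, C. Zhang. Contextual bandits with continuous actions: smoothing, zooming, and adapting. arXiv:1902.01520, 2019.
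- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- A. Locatelli, A. Carpentier. Adaptivity to smoothness in $\mathcal X$-armed bandits. COLT, 2018.
- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. JMLR, 2016.
- Y. Zhu, P. Mineiro. Contextual bandits with smooth regret: efficient learning in continuous action spaces. ICML, 2022.
- Y. Zhu, R. Nowak. On regret with multiple best arms. NeurIPS, 2020.
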